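# Tight complexity bounds for the general location model on the real line

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hassin and Tamir solve in $O(n^2)$ time a location model on the line with setup costs, at most $p$ centers, and an arbitrary monotone disutility for each of $n$ demand points. We determine, up to logarithmic factors, the time needed to solve this model within relative error $\varepsilon$, when the disutilities are accessible only by evaluation and $\varepsilon$ is below an absolute constant. It is $\min\{n^2,n/\varepsilon\}$ for deterministic algorithms and $\min\{n^2,n/\varepsilon^{2/3}\}$ for randomized ones. For fixed $p$ the randomized complexity is $\min\{n^2,n+\sqrt n/\varepsilon\}$. The lower bounds are unconditional. For trees without setup costs we give a deterministic approximation scheme whose running time is $n/\varepsilon^3$, up to logarithmic factors, for every $p$.

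facility location, median problems, coverage problems, approximation schemes, computational complexity

## 0. Introduction

We study the model of Hassin and Tamir [6], in which at most $p$ centers serve $n$ points on a line and each point has its own monotone function of the service distance. Their bound for this model is $O(n^2)$. The linear and stepwise cases have since been improved [1,8], and both are now solvable in near-linear time by the method of Chi and Lian [3]. We know of no improvement for arbitrary disutilities. The obstacle, identified in [6], is the evaluation of every disutility at every potential center.

We determine how much of this work is necessary at each accuracy. Assume that the disutilities can only be evaluated, and that the relative error $\varepsilon$ is below an absolute constant. Up to factors polylogarithmic in $n$, each entry below is both an upper bound on the running time and a lower bound on the number of evaluations.

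| Algorithms | $p$ | Complexity on the line |
|---|---|---|
| deterministic | fixed or part of the input | $\min\{n^2,\ n/\varepsilon\}$ |
| randomized | part of the input | $\min\{n^2,\ n/\varepsilon^{2/3}\}$ |
| randomized | fixed | $\min\{n^2,\ n+\sqrt n/\varepsilon\}$ |

In particular, the $O(n^2)$ bound is optimal for exact solution. At $\varepsilon=1/n$ deterministic algorithms still need quadratic time, whereas randomized ones need about $n^{5/3}$. For fixed $p$, an error of $n^{-1/2}$ is attainable in near-linear time.

We then turn to trees. Tamir [16] solves the general model on a tree in $O(pn^2)$ time. Near-linear bounds are known for the $p$-median problem with fixed $p$ [2], and for the maximum coverage problem of [11] with $p=1$ [15]. We solve the $p$-coverage problem on a tree exactly in $O(p^2n\log^2n)$ time. For arbitrary monotone disutilities and no setup costs, we obtain an approximation scheme that is near-linear in $n$ for every $p$. We also show that the exponent $2/3$ does not extend to trees.

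Several ingredients have precedents. The exponents $1$ and $2/3$ also occur in the integration of a single monotone function [13]. Treating the dominant terms of a sum more accurately than the others is the principle of sensitivity sampling [10]. Section 5 follows the idea of [14] of storing the functions of a tree recursion in search trees. Lemma 7 is in the spirit of Mestre's merging of Lagrangian solutions [12].

We do not settle the randomized complexity on the line as a function of all three parameters $n,p,\varepsilon$. On trees with setup costs our time bound still depends on $p$.

## 1. The general model

Let $N=\{v_1,\dots,v_n\}$, where $v_1<\dots<v_n$. We identify points with their indices. Point $i$ has a setup cost $C_i\ge0$ and a nondecreasing real disutility $f_i$ with $f_i(0)=0$. Given $1\le p\le n$, the problem is

$$\text{Minimize}\quad z(S)=\sum_{j\in S}C_j+\sum_{i=1}^n f_i(d(v_i,S))\quad\text{subject to}\quad S\subseteq N,\ 1\le|S|\le p. \tag{1.1}$$

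The case $p=n$ is the *relaxed model*. Let $V$ be the optimal value. For $0<\varepsilon\le1$, a feasible $S$ is *$\varepsilon$-optimal* if $z(S)\le(1+\varepsilon)V$.

An *evaluation* returns $f_i(x)$ for a chosen $i$ and $x$. Evaluations, arithmetic operations (including the floor function) and draws of uniform random numbers take constant time. A randomized algorithm must succeed with probability at least $2/3$ on every instance. All bounds are worst-case bounds. The notation $\tilde O$ suppresses powers of the logarithms of $n$, $1/\varepsilon$ and the other parameters in the bound.

A *step* is a function equal to $0$ for $x\le r$ and to $b$ for $x>r$, where $r,b\ge0$. In a *stepwise model* each $f_i$ is given explicitly as a sum of steps. We let $m\ge n$ bound the total number of steps.

The distances from $v_i$ to the points of $N$ form two sorted lists, and $f_i$ matters only at these distances. Suppose that $\phi$ is nondecreasing, satisfies $\phi(0)=0$, takes $s$ values, and is computable in $\tilde O(1)$ time. Binary searches in the lists then express $\phi\circ f_i$ as a sum of fewer than $s$ steps in $\tilde O(s)$ time. We call this *tabulating* $\phi\circ f_i$.

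**Lemma 1.** *A stepwise model on the line can be solved in $\tilde O(m)$ time. For any model on the line, the optimal value is a convex function of $p$.*

**Proof.** Each step assigns a penalty $b$ to an interval $I$ of indices, payable when $S\cap I=\emptyset$. Put $C_{n+1}=0$. For $0\le j<k\le n+1$, let the length of the arc $(j,k)$ be $C_k$ plus the penalties of all intervals lying strictly between $j$ and $k$. Sets of $q$ centers correspond to paths from $0$ to $n+1$ with $q+1$ arcs, and cost equals length.

The contribution of each interval satisfies the quadrangle inequality: for $j<j'<k<k'$, the arcs $(j,k),(j',k')$ are together no longer than $(j,k'),(j',k)$. For such lengths the shortest path length is convex in the prescribed number of arcs, and a shortest path with any prescribed number of arcs can be found with $O(n\log n)$ operations and length queries [3, Lemma 3.5 and Theorem 1.2].

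A length is a two-dimensional range sum, available in $\tilde O(1)$ time after $\tilde O(m)$ preprocessing. Binary search over $q\le p$ completes the algorithm. The second assertion follows because every model agrees with a stepwise one on the listed distances, and the running minimum of a convex sequence is convex. □

We next need a rough estimate of $V$.

**Lemma 2.** *In $\tilde O(n)$ time we can find either a solution of cost zero or a number $Z>0$ with $Z\le V\le2nZ$.*

**Proof.** Let $Z$ be the minimum, over feasible $S$, of the largest single term of $z(S)$. Then $Z\le V\le2nZ$.

To test whether $Z\le y$, form a relaxed stepwise model as follows. Center $j$ costs $1$ if $C_j\le y$, and $n+1$ otherwise. Point $i$ pays $n+1$ if its disutility exceeds $y$, and nothing otherwise. Then $Z\le y$ if and only if the optimum is at most $p$. The test takes $\tilde O(n)$ time, and for $y=0$ it supplies a solution of cost zero if one exists.

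The candidates for $Z$ form sorted lists: the setup costs, and the values of each $f_i$ on its distance lists. As in [5], test the weighted median of the middle elements of the remaining lists, with their lengths as weights. This discards at least a quarter of the remaining candidates. After $O(\log n)$ tests none remains, and $Z$ is the least value that passed. □

Suppose from now on that $Z>0$. Put $\eta=\varepsilon/5$ and $a=\eta Z/n$. Let $K$ be the least integer with $2^Ka\ge4nZ$, so $K=O(\log(n/\varepsilon))$. Define

$$f_i'(x)=\begin{cases}0&\text{if } f_i(x)<a,\\ \min\{f_i(x),2^Ka\}&\text{otherwise,}\end{cases}$$

and let $z'$ be the objective with these disutilities.

**Lemma 3.** *Suppose that an objective $\hat z$ satisfies*

$$|\hat z(S)-z'(S)|\le\eta z'(S)\quad\text{for every feasible }S. \tag{1.2}$$

*Then every $\eta$-optimal solution for $\hat z$ is $\varepsilon$-optimal for* (1.1).

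**Proof.** Let $S$ be such a solution. Since $z'\le z$ and $\eta\le1/5$,

$$z'(S)\le\frac{(1+\eta)^2}{1-\eta}V\le(1+4\eta)V<4nZ.$$

No disutility term of $z'(S)$ therefore reaches $2^Ka$. Hence $z(S)\le z'(S)+na\le(1+5\eta)V$. □

For a positive integer $s$ define the grid

$$\Gamma_s=\{0\}\cup\{2^ka(1+r/s):\ 0\le k<K,\ 0\le r\le s\},$$

where $k$ and $r$ are integers.

**Theorem 1.** *On the line, an $\varepsilon$-optimal solution can be found deterministically in $\tilde O(n/\varepsilon)$ time.*

**Proof.** Round the values of each $f_i'$ down to $\Gamma_s$, with $s=\lceil1/\eta\rceil$. This gives (1.2). Tabulate the rounded functions, which have $O(nKs)$ steps in total, and apply Lemmas 1 and 3. □

## 2. A randomized approach for the general model

Random rounding permits a coarser grid, because the errors of many comparable terms tend to cancel. However, a center may serve only a few points whose disutilities have a given magnitude. We therefore keep the first few terms of each magnitude exact, for every potential center. A single parameter $s$ controls both the grid and the number of exact terms.

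**Theorem 2.** *On the line, for every $p$, a randomized algorithm finds an $\varepsilon$-optimal solution in $\tilde O(n/\varepsilon^{2/3})$ time.*

**Proof.** Put

$$s=\left\lceil\big(\eta^{-2}\ln(6n^2K)\big)^{1/3}\right\rceil,\qquad c_{ij}=f_i'(|v_i-v_j|).$$

For $0\le k<K$, the pair $(i,j)$ is in *class* $k$ if $2^ka\le c_{ij}<2^{k+1}a$. Such a pair is *leading* if fewer than $s$ indices $t$ strictly between $i$ and $j$ have $(t,j)$ in class $k$. For each $j$ and $k$ there are at most $s$ leading pairs on each side of $j$. Their total number is at most $2nKs$.

To list the leading pairs, fix $k$ and consider the side $i>j$. For each $i$, the indices $j<i$ with $(i,j)$ in class $k$ form an interval, which two binary searches identify. Sweep $j$ from left to right. Keep in a balanced search tree the indices $i$ whose intervals contain $j$, and report the $s$ smallest, or all of them if there are fewer. The other side is symmetric. The total time is $\tilde O(ns)$.

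Let $\Gamma^i$ consist of $\Gamma_s$ and the values $c_{ij}$ of all leading pairs with first index $i$. Then $\sum_i|\Gamma^i|=O(nKs)$. Draw independent uniform numbers $\theta_i\in(0,1)$. For $y$ between consecutive elements $\alpha<\beta$ of $\Gamma^i$, define

$$\phi_i(y)=\begin{cases}\alpha&\text{if } y\le\alpha+\theta_i(\beta-\alpha),\\ \beta&\text{otherwise.}\end{cases}$$

This map is nondecreasing, fixes $\Gamma^i$, and satisfies $\mathrm E\,\phi_i(y)=y$. Let $\hat z$ be the objective with disutilities $\phi_i\circ f_i'$. We tabulate these functions and minimize $\hat z$ by Lemma 1, in $\tilde O(ns)$ time. It remains to establish (1.2).

A *run* consists of an index $j$ and an interval of indices $i$ that starts at $j+1$ or ends at $j-1$. There are fewer than $n^2$ runs. Fix a run and a class $k$. Let $R$ be the set of indices $i$ of the run with $(i,j)$ in class $k$, and put

$$e=\sum_{i\in R}\big(\phi_i(c_{ij})-c_{ij}\big).$$

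If $|R|\le s$, all these pairs are leading, so $e=0$. Otherwise, $e$ is a sum of more than $s$ independent variables of mean zero, each confined to an interval of length $2^ka/s$. Since $\sum_{i\in R}c_{ij}\ge2^ka|R|$, Hoeffding's inequality [7] gives

$$\Pr\Big[|e|>\eta\sum_{i\in R}c_{ij}\Big]\le2\exp(-2\eta^2s^2|R|)\le2\exp(-2\eta^2s^3)\le\frac1{3n^2K}.$$

With probability at least $2/3$, none of these events occurs for any run and class.

For any $S$, the points served by a center, other than the center itself, form at most two runs. Terms belonging to no class equal $0$ or $2^Ka$ and are unchanged. Summing over centers, runs and classes gives (1.2) for all $S$ simultaneously. Lemma 3 completes the proof. □

## 3. The case of fixed p

When $p$ is small, a uniform additive grid is better. To use it we must avoid tabulating the parts of the disutilities that are irrelevant to the optimum. The dual greedy algorithm identifies these parts.

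We use the following result [6, Section 4], which rests on [9]. Consider a finite family of intervals of indices and nonnegative integer capacities $\bar C_j$. Scan the intervals by nondecreasing right endpoint. Accept an interval if each of its indices $j$ lies in fewer than $\bar C_j$ previously accepted intervals. The number accepted equals

$$\min_S\Big\{\sum_{j\in S}\bar C_j+\text{the number of intervals disjoint from }S\Big\}. \tag{3.1}$$

After $O(n)$ preprocessing, each interval is processed in $O(\log n)$ time.

**Lemma 4.** *Suppose that the setup costs and disutilities are integer valued, and that an integer $U\ge V$ is given. Then* (1.1) *can be solved exactly on the line in $\tilde O(n+pU)$ time.*

**Proof.** For $\lambda\ge0$ let

$$g(\lambda)=\min\{z(S)+\lambda|S|:\ S\ne\emptyset\}. \tag{3.2}$$

The function $g(\lambda)-\lambda p$ is concave and at most $V$. By the convexity in Lemma 1, it equals $V$ when $\lambda$ is the saving obtained by allowing $p+1$ centers. This saving is an integer in $[0,U]$. Binary search over these integers therefore finds $\lambda$ with

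$$g(\lambda)=V+\lambda p. \tag{3.3}$$

All values of $g$ met in the search are at most $(p+1)U$.

To compute $g(\lambda)$ for an integer $\lambda$, consider the intervals

$$I_{il}=\{j:\ f_i(|v_i-v_j|)<l\},\qquad l=1,2,\dots,l_0,$$

where $l_0$ exceeds $g(\lambda)$ and all listed disutility values. A nonempty $S$ misses exactly $f_i(d(v_i,S))$ of the intervals of $i$. Thus (3.1), with $\bar C_j=C_j+\lambda$, equals $g(\lambda)$.

The intervals of $i$ grow with $l$, so once one is rejected all later ones are rejected too. We keep only the next interval of each $i$ in a heap, generate it by binary search, and drop $i$ at its first rejection. At most $g(\lambda)+n$ intervals are generated, and $l_0$ need not be known.

Now take $\lambda$ satisfying (3.3), and let $y_i$ be the number of accepted intervals of $i$. The disutilities $\min\{f_i,y_i+1\}$ have at most $g(\lambda)+n$ steps in total. Let $S$ be an optimal solution of this truncated model, found by Lemma 1, and put $x_i=f_i(d(v_i,S))$.

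At most $\sum_{j\in S}(C_j+\lambda)$ accepted intervals meet $S$, and exactly $\sum_i\min\{x_i,y_i\}$ miss it. Hence

$$\sum_{j\in S}C_j+\sum_i\min\{x_i,y_i\}\ \ge\ g(\lambda)-\lambda p\ =\ V\ \ge\ \sum_{j\in S}C_j+\sum_i\min\{x_i,y_i+1\}.$$

It follows that $x_i\le y_i$ for all $i$, and so $z(S)=V$. □

**Theorem 3.** *On the line, a randomized algorithm finds an $\varepsilon$-optimal solution in $\tilde O(n+p^{3/2}\sqrt n/\varepsilon)$ time.*

**Proof.** Suppose first that we know $Y$ with $Y\le V\le2Y$. Put $\tau=\sqrt{np\ln(6n)}$ and $\delta=\varepsilon Y/(4\tau)$. With independent uniform $\theta_i\in(0,1)$, define an integer model by

$$\hat f_i=\lfloor f_i/\delta+\theta_i\rfloor,\qquad \hat C_j=\lfloor C_j/\delta\rfloor .$$

For a fixed feasible $S$, the setup costs contribute a rounding error of at most $p\le\tau$. By Hoeffding's inequality, the disutilities contribute an error larger than $\tau$ in absolute value with probability at most $2(6n)^{-2p}$. There are at most $n^p$ feasible sets. With probability at least $2/3$, all of them therefore satisfy

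$$|\delta\hat z(S)-z(S)|\le2\tau\delta=\varepsilon Y/2.$$

In that event a minimizer of $\hat z$ is $\varepsilon$-optimal, and Lemma 4 applies with $U=\lceil3Y/\delta\rceil=O(\tau/\varepsilon)$.

By Lemma 2, one of the $O(\log n)$ numbers $Z,2Z,4Z,\dots$ up to $2nZ$ is a suitable $Y$. Try them all, stop any trial that exceeds its time bound, and return the best solution found. □

## 4. Lower bounds

Theorems 1–3 and the $O(n^2)$ algorithm of [6] give the upper bounds in the table. All three lower bounds come from one construction.

Let $h\ge1$ be an integer, let $L=100h^2$, and let $M\ge11$ be odd. A *block* is determined by an $L\times M$ matrix of bits $\xi_{tj}$ and has $L+M+1$ points.

- There are *sites* at $1,\dots,M$. The middle site has disutility zero up to distance $(M-1)/2$ and a prohibitively large disutility beyond it. The other sites have disutility zero. This forces a center at a site.
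- For $t=1,\dots,L$ there is a point at $-t$. Its disutility is $j+\xi_{tj}$ at distance $t+j$, for $j=1,\dots,M$. It is zero below distance $t+1$ and changes only at these distances.
- There is a point at $M+1$ with disutility $Lx$.

All these functions are nondecreasing, and an evaluation reveals at most one bit. Serving the block from site $j$ costs

$$L(M+1)+\sum_{t=1}^L\xi_{tj}. \tag{4.1}$$

Take $k$ blocks far apart. Add remote points of zero disutility if needed to reach $n$ points. We consider two versions. In the first, $p=k$ and the setup costs are zero. In the second, the model is relaxed and every setup cost is $L(M+2)$.

**Lemma 5.** *If $800h(M+2)\varepsilon\le1$, then in either version a randomized algorithm needs more than $kLM/160$ evaluations to find an $\varepsilon$-optimal solution.*

**Proof.** In each block, independently, choose a uniformly random *special* column. Give it $L/2-h$ ones and give every other column $L/2$ ones, in independent uniformly random positions.

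Call a block *correct* if its only center in the output is its special site. In an optimal solution all blocks are correct, and $V\le2kL(M+2)$. An incorrect block costs at least $h$ more than a correct one. For a single wrong site this follows from (4.1). For two or more centers, which is possible only in the relaxed version, it follows from the setup costs. Since $\varepsilon V\le kh/4$, an $\varepsilon$-optimal output has at most $k/4$ incorrect blocks.

Suppose that the algorithm makes at most $kLM/160$ evaluations. Call a block *light* if at most $LM/40$ of its bits are revealed. At most $k/4$ blocks are not light. When the algorithm succeeds, at least $k/2$ blocks are thus light and correct. Some fixed block is therefore light and correct with probability at least $1/3$.

We compare this with a *null* experiment, in which the special column of that block also has $L/2$ ones. In both experiments, successive new bits of a column are distributed as draws without replacement, whichever positions are requested.

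After $r<L/4$ draws from the special column, the probability $\pi$ of a one in the null experiment lies in $[1/3,2/3]$. Given the same history, it is $\pi-h/(L-r)$ in the original experiment. The relative entropy of the next draw, original with respect to null, is at most

$$\frac{(h/(L-r))^2}{\pi(1-\pi)}\le\frac{8h^2}{L^2}.$$

By the chain rule, the relative entropy of the first $L/4$ draws is at most $2h^2/L=1/50$. Pinsker's inequality [4] bounds their total variation distance by $1/10$. We can thus couple the experiments so that these draws agree with probability at least $9/10$, while all other columns and the algorithm's random choices agree always.

Stop either experiment if it asks for more than $LM/40$ bits of the block. The stopped null experiment is independent of the index of the special column, and it reads more than $L/4$ bits in at most $M/10$ columns. If the block is light and correct in the original experiment, one of the following must occur:

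- the coupling fails;
- the null experiment reads more than $L/4$ bits of the special column;
- the null experiment outputs the special site as the only center of the block.

The total probability is at most $1/10+1/10+1/M<1/3$, a contradiction. □

**Theorem 4.** *There is an absolute constant $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and large $n$, finding an $\varepsilon$-optimal solution on the line requires*

(a) *$\Omega(\min\{n^2,n/\varepsilon^{2/3}\})$ evaluations for randomized algorithms, when $p$ is part of the input;*

(b) *$\Omega(\min\{n^2,n+\sqrt n/\varepsilon\})$ evaluations for randomized algorithms, for every fixed $p$;*

(c) *$\Omega(\min\{n^2,n/\varepsilon\})$ evaluations for deterministic algorithms, for every fixed $p$.*

*These bounds hold without setup costs. Bound* (a) *also holds for the relaxed model with equal setup costs.*

**Proof.** (a) Put $M=L+1$. Take the largest $h$ for which $2L+2\le n$ and the hypothesis of Lemma 5 holds. Then $L=\Theta(\min\{n,\varepsilon^{-2/3}\})$. With $k=\lfloor n/(2L+2)\rfloor$ we have $kLM=\Omega(nL)$.

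For (b) and (c) it suffices to treat $p=1$, since $p-1$ remote points can be made to require their own centers. Take $k=1$ and the largest $h$ with $L\le n/3$.

(b) Take the largest odd $M$ in $[11,n/3]$ that satisfies the hypothesis of Lemma 5. Then $LM=\Omega(\min\{n^2,\sqrt n/\varepsilon\})$ and $LM=\Omega(n)$. If there is no such $M$, then $\varepsilon=\Omega(n^{-1/2})$ and only $\Omega(n)$ is claimed. This bound holds because, when exactly one unknown point has a positive disutility at positive distances, the algorithm must find that point.

(c) Take the largest odd $M\le n/3$ with $2(M+2)\varepsilon\le1$, and answer every request with the bit $1$. After fewer than $L(M-1)/2$ evaluations, some column other than that of the output has more than $L/2$ unrevealed bits. Set these to $0$ and all other bits to $1$. By (4.1), the output exceeds the optimum by more than $L/2\ge\varepsilon V$. □

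## 5. The tree case

Let $N$ now be the vertex set of a tree with positive edge lengths. A centroid decomposition provides, in $\tilde O(n)$ time, $O(\log n)$ sorted lists for each $i$ that contain all distances from $v_i$. For each centroid $u$ above $v_i$, the list consists of the numbers $d(v_i,u)+d(u,v_j)$, with $v_j$ in the component of $u$. Only the sorted distances from $u$ are stored. Tabulation and the search of Lemma 2 therefore work as before. We need a replacement for Lemma 1.

An *assignment* is a partition of the tree into connected parts, each containing a designated center. Its *label* is $(S,c)$, where $S$ is the set of centers and $c$ is the total cost when each vertex uses the center of its part. The *size* of the label is $|S|$. Clearly $z(S)\le c$. Conversely, $(S,z(S))$ is a label for every nonempty $S$: assign each vertex to its nearest center, breaking ties by least index.

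We add labels by joining their multisets of centers and adding their costs. For sets of labels, $P+Q$ denotes the set of all pairwise sums. A *circuit* is a sequence of operations $\cup$ and $+$, called *gates*. Each is applied to earlier results or to sets of at most one label.

**Lemma 6.** *For a stepwise model on a tree, a circuit with $O(m\log^2m)$ gates whose output is the set of labels of all assignments can be constructed in $O(m\log^2m)$ time. All its input costs are nonnegative.*

**Proof.** Root the tree, and let $D(i)$ be the distance of vertex $i$ from the root. A *piece* consists of a vertex $u$ and the full subtrees of some of its children. We keep two families of sets for a piece.

- For a vertex $j$ of the piece, $G(j)$ contains the labels of the assignments of the piece in which $j$ serves $u$.
- For real $x$, $F(x)$ contains the labels obtained when the part containing $u$ has no center and each vertex $i$ of that part pays $f_i(D(i)+x)$. We take $f_i=0$ at negative arguments.

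For the piece $\{u\}$,

$$G(u)=\{(\{u\},C_u)\},\qquad F(x)=\{(\emptyset,f_u(D(u)+x))\}.$$

Suppose that a piece rooted at $u$ has families $G_1,F_1$, and that we attach the full subtree of another child, with families $G_2,F_2$. Put

$$\bar F_2(x)=F_2(x)\cup\bigcup_jG_2(j).$$

The two terms correspond to the child being, or not being, in the part of $u$. Vertices $i,j$ on opposite sides of the new edge are at distance $D(i)+D(j)-2D(u)$. Therefore

$$\begin{aligned}F(x)&=F_1(x)+\bar F_2(x),\\ G(j)&=G_1(j)+\bar F_2(D(j)-2D(u))&&\text{for } j\text{ in the old piece},\\ G(j)&=G_2(j)+F_1(D(j)-2D(u))&&\text{for } j\text{ in the attached subtree}.\end{aligned} \tag{5.1}$$

The required output is $\bigcup_jG(j)$ for the whole tree.

The family $F$ is piecewise constant, with at most one breakpoint for each step in the piece. Store its intervals as the leaves of a balanced search tree. Store the sets $G(j)$ as the leaves of another, ordered by $D(j)$, and keep at each internal node of this second tree the union of the sets below it.

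Nodes also hold pending maps $P\mapsto(P+A)\cup B$, with $B=\emptyset$ in the tree for $G$. Since $+$ distributes over $\cup$, two such maps compose with $O(1)$ gates. Pending maps are pushed down along search paths and before rotations. Each of the following then takes $O(\log m)$ time and gates: reading a leaf, inserting a leaf, applying a map to a range, and reading the union of all $G(j)$. In particular, so does the passage from $F_2$ to $\bar F_2$.

Let the weight of a piece be its number of vertices and steps. To perform (5.1), read all the leaves of the lighter side. Compute its new sets $G(j)$ by lookups in the heavier side. Apply each of its intervals as a range addition to both search trees of the heavier side, splitting intervals where necessary. Finally insert its new sets $G(j)$.

This takes $O(\log m)$ time per unit of weight of the lighter side. Each vertex or step is on the lighter side $O(\log m)$ times, because the weight of its piece then at least doubles. □

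We evaluate the circuit while keeping only a few labels at each gate. The centers of a sum are stored as pointers to its nonempty summands, so an addition takes constant time. Keeping one label that minimizes $c+\lambda|S|$ yields $g(\lambda)$ of (3.2), with a minimizer, in $\tilde O(m)$ time. With $\lambda=0$ this performs the test in Lemma 2. Hence Lemmas 2 and 3 hold on trees.

**Theorem 5.** *On a tree the following hold.*

(a) *A stepwise model can be solved exactly in $O(p^2m\log^2m)$ time.*

(b) *An $\varepsilon$-optimal solution of the general model can be found deterministically with $\tilde O(n/\varepsilon)$ evaluations, in $\tilde O(p^2n/\varepsilon)$ time.*

(c) *For $\varepsilon$ below an absolute constant, randomized algorithms need $\Omega(\min\{n^2,n/\varepsilon\})$ evaluations when $p$ is part of the input, even without setup costs.*

**Proof.** For (a), keep at each gate the cheapest label of each size $0,\dots,p$. For (b), apply (a) to the rounded model of Theorem 1.

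For (c), take a path $0,1,\dots,M+1$ with unit edges, where $M\ge3$ is odd. Force a center among $1,\dots,M$ as in Section 4, and give vertex $M+1$ the disutility $x$. The other path vertices have disutility zero.

Attach $L$ leaves to vertex $0$ by edges of length $M+1$, and put $p=L$. Leaf $t$ has disutility $2M$ at positive distances below $M+2$, and $2M+j+\xi_{tj}$ at distance $M+1+j$, for $j=1,\dots,M$. It has no other changes. All bits $\xi_{tj}$ equal $1$, except for one unknown zero.

Centers at $j$ and at all leaves other than $t$ cost $3M+1+\xi_{tj}$. Any other solution with a center among $1,\dots,M$ omits two leaves and costs at least $4M\ge3M+2$. If $\varepsilon<1/(3M+1)$, the algorithm must therefore locate the zero, which takes $\Omega(LM)$ evaluations. Choose $L=\Theta(n)$ and $M=\Theta(\min\{n,1/\varepsilon\})$. □

## 6. A parametric approach for the tree case

We now assume that the setup costs are zero, and remove the dependence on $p$. On a tree the optimal value need not be convex in $p$, so (3.3) can fail. The next lemma bounds this failure in terms of additional centers. Put $\Delta=\lceil\log_{3/2}n\rceil+1$.

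**Lemma 7.** *Suppose that the setup costs are zero. Given nonempty vertex sets $S_1,S_2$ of a tree and $\alpha\in[0,1]$, we can find in $\tilde O(n)$ time a set $S$ with*

$$|S|\le\alpha|S_1|+(1-\alpha)|S_2|+\Delta,\qquad z(S)\le\alpha z(S_1)+(1-\alpha)z(S_2).$$

**Proof.** Regard the data as a probability distribution on two sets, and let $X$ be their symmetric difference. Suppose that $|X|\ge2$.

Choose a vertex $u$ whose removal leaves at most $|X|/2$ elements of $X$ in each component. Group these components and $\{u\}$ into two classes $A,B$, each containing at most $2|X|/3$ elements of $X$. Every path from $A$ to $B$ contains $u$. Let $x$ be an element of $S_1\cup S_2$ nearest to $u$, and define

$$S_{ab}=(S_a\cap A)\cup(S_b\cap B)\cup\{x\},\qquad a,b\in\{1,2\}.$$

For $v\in A$, no element of $S_a\cap B$ is nearer than $x$. Hence $d(v,S_{ab})\le d(v,S_a)$. Likewise, $d(v,S_{ab})\le d(v,S_b)$ for $v\in B$.

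Choose $a=1$ with probability $\alpha_A$ and $b=1$ with probability $\alpha_B$. Let $Q$ be the expectation of $|S_a\cap A|+|S_b\cap B|$. Let $R$ be the expected cost of serving $A$ from $S_a$ and $B$ from $S_b$. Then

$$\mathrm E|S_{ab}|\le Q+1,\qquad \mathrm E\,z(S_{ab})\le R.$$

Both $Q$ and $R$ are affine in $(\alpha_A,\alpha_B)$. At $(\alpha,\alpha)$ they equal the current expected size and cost. Move from this point along a line on which $Q$ is constant, in a direction in which $R$ does not increase, until the boundary of the unit square is reached.

One of $a,b$ is now fixed. We thus have a distribution on two sets whose symmetric difference lies in $X\cap A$ or in $X\cap B$. The expected cost has not increased, and the expected size has increased by at most one.

After at most $\Delta-1$ rounds, each taking $O(n)$ operations and evaluations, we have $|X|\le1$. Return the union of the two sets. □

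The extra centers are handled by a dichotomy. If giving up many centers costs little, we can aim $\Delta$ below $p$. Otherwise, only a short range of sizes matters at each gate.

**Theorem 6.** *On a tree without setup costs, for every $p$, an $\varepsilon$-optimal solution can be found deterministically in $\tilde O(m/\varepsilon^2)$ time for a stepwise model, and in $\tilde O(n/\varepsilon^3)$ time for arbitrary monotone disutilities.*

**Proof.** The second bound follows from the first by the rounding of Theorem 1 and Lemma 3. Consider then a stepwise model with optimum $V$. By Lemma 2 we may assume that $V>0$, and that we know $Y$ with $V\le Y\le2V$, at the price of trying $O(\log n)$ values and keeping the best feasible output.

Put $\delta=\varepsilon/6$ and $W=\lceil\Delta/\delta\rceil$. We run the procedures of both cases below and keep the better feasible output.

**Case I.** *No nonempty $S_0$ has $|S_0|\le p-W$ and $z(S_0)\le2Y$.*

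Evaluate the circuit as follows. At each gate, discard the labels of cost greater than $Y$. If $q_0$ is the least remaining size, keep the cheapest label of each size $q_0,\dots,q_0+W$. This takes $\tilde O(mW^2)$ time.

Fix a derivation of an optimal label in the unpruned circuit. We claim that for each label in this derivation, its gate keeps a label of the same size and no greater cost. By induction such a label is generated, and its cost is at most $V\le Y$. Suppose that its size exceeds $q_0+W$. Substituting the kept label of size $q_0$ into the derivation gives an output label of size less than $p-W$ and cost at most $V+Y\le2Y$. This contradicts the assumption. The procedure therefore finds an optimal solution.

**Case II.** *Such a set $S_0$ exists.*

Put $p'=p-\Delta$. Mix $S_0$, with probability $\Delta/W\le\delta$, and an optimal solution. The expected size is at most $p'$ and the expected cost is at most $V+2\delta Y$. Hence

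$$g(\lambda)\le V+2\delta Y+\lambda p'\qquad\text{for all }\lambda\ge0. \tag{6.1}$$

At $\lambda=0$ the set $N$ is a minimizer in (3.2), and its size exceeds $p'$. At $\lambda=3Y$ every minimizer has size at most $|S_0|\le p'$. (If the computed minimizer is larger than $p'$, we abandon this procedure.) After $O(\log(n/\delta))$ bisections we have $\lambda_1<\lambda_2\le\lambda_1+\delta Y/n$, with respective minimizers satisfying $|S_1|>p'\ge|S_2|$. Since $g$ is nondecreasing,

$$z(S_i)+\lambda_2|S_i|\le g(\lambda_2)+\delta Y,\qquad i=1,2.$$

Mix $S_1$ and $S_2$ so that the expected size is $p'$. By (6.1), the expected cost is at most $V+3\delta Y\le(1+\varepsilon)V$. Lemma 7 now gives an $\varepsilon$-optimal set with at most $p'+\Delta=p$ centers. □
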